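# Beyond Over-Smoothing: The Exact Approximation Capacity of Deep Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical over-smoothing theorems for graph convolutional networks (GCNs) assume weights so small that every non-dominant graph frequency decays. We determine what survives at large depth without this assumption. For a network of width $m$, list the moduli of the eigenvalues of the graph filter $m$ times each, and let $\Gamma_n$ be the geometric mean of the $n$ largest. We prove that the least product of weight norms with which a ReLU GCN of depth $K$ approximates a linear target of rank $n$ has exact order $\Gamma_n^{-K}$. The lower bound holds on every graph and at every depth. The matching construction uses the standard GCN with biases and five spare channels, on any connected graph with at least four nodes and generic edge weights. We deduce the exact limiting approximation error, the exact threshold for universality, and a Jackson inequality with the optimal step. A rate–distortion inequality extends the obstruction to mean-square error under arbitrary data distributions. On tori with node-wise biases, the threshold is attained at depths independent of the number of nodes.

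## 1. Introduction

A graph convolutional network [2] alternates a fixed graph filter with trainable channel mixing and a nonlinearity. Depth lets it combine information from distant nodes, yet deep GCNs often perform worse than shallow ones. The usual explanation is over-smoothing [3].

Let $s$ bound the spectral norms of the weights, and let $\mu_2$ be the filter eigenvalue of second largest modulus. Oono and Suzuki [4] proved that the features approach the dominant eigenspace exponentially fast if $s|\mu_2|<1$. Cai and Wang [5] gave a version for the Dirichlet energy. Yang, Li, Li, Feng and Zhou [1] brought the question into approximation theory. For weights of Frobenius norm at most one, they bounded the error of a deep GCN from below by a modulus of smoothness of the target.

These hypotheses are restrictive, and Cong et al. [6] argue that they fail in practice. Results at larger weight scales concern linear networks [8], nonnegative weights [9], random networks of infinite width [10], or a linearization at a synchronized state [11]. They ask whether nodes become alike, which does not determine what a network can compute. Indeed, biases can keep the Dirichlet energy from decaying without restoring accuracy [7]. The depth–width bounds of Loukas [12] describe a different obstruction, which weakens as the depth grows.

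In this paper we determine how many dimensions of its input a deep GCN can retain. The answer is the largest $n$ with $s\Gamma_n>1$, which we call the *capacity* $n_*$. Our contributions are the following.

- **Lower bounds for all weights.** A target with $n$-th singular value $\tau_n$ is approximated with error at least $\tau_n-(s\Gamma_n)^K$ (Theorem 1). If the features have bounded variance, the output carries at most about $(n_*+1)\log(1/\varepsilon)$ nats at accuracy $\varepsilon$, for any data distribution (Theorem 2).
- **A matching construction.** ReLU GCNs attain the first bound (Theorem 3). The optimal error therefore converges to exactly $\tau_{n_*+1}$ (Theorem 4).
- **Smoothness and universality.** We obtain a two-sided counterpart of the estimate in [1] and the exact weight threshold for universality (Corollaries 1 and 2). We also treat networks without biases (Corollary 3) and arbitrarily large tori (Theorem 5).

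The closest methods come from outside the over-smoothing literature. Jacot [13] bounded the weight-decay cost of deep fully connected networks between two notions of rank; see also [15]. Wen and Jacot [14] did so for convolutional networks with pooling. There the width is unlimited and the convolutions are trainable, whereas our filter is fixed and the width is limited. Volume contraction is the classical argument behind the Kaplan–Yorke dimension [16, 17], and $n_*$ is within one of that dimension for the linear map $F\mapsto sHF$. The proof of Theorem 2 adapts the coding of innovations used in control over noisy channels [18]. Lemma 2 uses register programs in the manner of Ben-Or and Cleve [19].

Section 2 fixes the notation. Section 3 proves the lower bounds, Section 4 gives the construction, and Section 5 combines them. Section 6 treats three families of graphs, and Section 7 concludes.

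## 2. Notations and Preliminaries

### 2.1 Graph signals and moduli of smoothness

Consider a connected weighted graph on $N$ nodes, with adjacency matrix $\mathbf A$, degree matrix $\mathbf D$ and Laplacian $\mathbf L=\mathbf D-\mathbf A$. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $\mathbf L$, and let $\mathbf P_n$ project onto the first $n$ eigenvectors. As in [1], the modulus of smoothness of order $r\ge1$ is
$$\omega_r(f,t)=\sup_{|a|\le t}\big\|(e^{ia\sqrt{\mathbf L}}-I)^rf\big\|_2 .$$
It satisfies
$$\omega_r(f,t)\le t^r\|\mathbf L^{r/2}f\|_2,\qquad \|f-\mathbf P_nf\|_2\le 2^r\omega_r\big(f,\lambda_{n+1}^{-1/2}\big).\tag{1}$$
The first inequality follows from $|e^{ix}-1|\le|x|$. For the second, average the squared norm over $a\in[0,t]$. If $t\sqrt\lambda\ge1$, Jensen's inequality shows that the mean of $|e^{ia\sqrt\lambda}-1|^{2r}$ is at least $(2-2\sin1)^r\ge4^{-r}$.

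### 2.2 GCNs and their capacity

The filter $H$ is a real symmetric $N\times N$ matrix with orthonormal eigenvectors $h_j$ and eigenvalues $|\mu_1|\ge\dots\ge|\mu_N|$. The standard choice is
$$H_{gcn}=(\mathbf D+I)^{-1/2}(\mathbf A+I)(\mathbf D+I)^{-1/2}.$$
A GCN of depth $K$ and width $m$ is a map $\Phi:F^{(0)}\mapsto F^{(K)}$ given by
$$F^{(k)}=\sigma\big(HF^{(k-1)}W_k+B_k\big)\in\mathbb R^{N\times m_k},\qquad m_0,\dots,m_K\le m .$$
Here $\sigma$ is the ReLU, which is omitted in the last layer. We pad signals with zero channels whenever convenient.

The columns of $B_k$ lie in a fixed subspace $\mathcal B\subseteq\mathbb R^N$. The case $\mathcal B=\mathbb R\mathbf 1$ gives *standard biases*, and $\mathcal B=\{0\}$ gives the layers of [1]. The case $\mathcal B=\mathbb R^N$ gives *node-wise biases*.

The *cost* of $\Phi$ is $S(\Phi)=\prod_k\|W_k\|_2$. Let $\mathcal N(K,m,s)$ be the class of networks with $\|W_k\|_2\le s$ for every $k$. By positive homogeneity of $\sigma$, a network of cost at most $s^K$ can be rescaled into this class without changing its output.

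Let $\nu_1\ge\dots\ge\nu_{Nm}$ list the numbers $|\mu_j|$, each $m$ times. Define
$$\Gamma_n=\Gamma_n(m)=(\nu_1\cdots\nu_n)^{1/n},\qquad n_*=n_*(m,s)=\#\{n: s\Gamma_n>1\}.$$
The sequence $\Gamma_n$ is nonincreasing. We call $s$ *noncritical* if $s\Gamma_n\ne1$ for all $n$. This excludes finitely many values.

For a linear map $T$ on $\mathbb R^{N\times m_0}$, let $\tau_1\ge\tau_2\ge\cdots$ be its singular values, continued by zeros. Put
$$\mathcal E_K(T)=\inf_{\Phi\in\mathcal N(K,m,s)}\ \sup_{\|F\|_F\le1}\|TF-\Phi(F)\|_F .$$

### 2.3 Admissible filters

The lower bounds need no further assumption. The construction needs a way to address individual nodes. For it we assume:

**(P)** $H$ is invertible, $\mu_1>|\mu_2|$, and $h_1$ has positive entries. The space $\mathcal B$ contains a fixed vector $b$ with positive entries.

A *gate* is a vector $g\in\mathcal B+[0,\infty)Hb$ with no zero entry. Let $\chi_g$ be the diagonal $0$–$1$ matrix indicating its negative entries. A node $v$ is *exposed* if $e_ve_v^\top=\chi_g$ for some gate. It is *marked* if $e_ve_v^\top$ is a linear combination of the matrices $\chi_g$.

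The pair $(H,\mathcal B)$ is *admissible* if (P) holds and no eigenvector of $H$ vanishes at all exposed nodes. It is *weakly admissible* if the same holds with marked nodes in place of exposed ones. There are three main cases.

1. With node-wise biases every node is exposed, so (P) implies admissibility.
2. With standard biases, $H_{gcn}$ is admissible on every connected graph with $N\ge4$, for almost all edge weights (Proposition 1).
3. With standard biases, $H_{gcn}$ is weakly admissible on almost all unweighted graphs (Proposition 2).

## 3. Lower bounds for GCNs with arbitrary weights

In this section $H$ and the biases are arbitrary. The activation may be any $1$-Lipschitz function, and it may also be applied in the last layer.

We write $\wedge^nA$ for the $n$-th exterior power of a linear map $A$. It is multiplicative in $A$, and its norm is the product of the $n$ largest singular values of $A$.

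**Theorem 1.** *For every GCN $\Phi$ of depth $K$ and width $m$, every linear $T$, and every $1\le n\le Nm_0$,*
$$\sup_{\|F\|_F\le1}\|TF-\Phi(F)\|_F\ \ge\ \tau_n-S(\Phi)\,\Gamma_n^K .$$

*Proof.* A $1$-Lipschitz function is a uniform limit of smooth $1$-Lipschitz functions, so we may assume that $\sigma$ is smooth. The Jacobian of layer $k$ is the composition of $X\mapsto HX$, of $X\mapsto XW_k$, and of a contraction. Hence
$$\|\wedge^nD\Phi\|\le\big(S(\Phi)\Gamma_n^K\big)^n\quad\text{everywhere.}$$

Let $\varepsilon$ be the supremum in the statement. We may assume $\varepsilon<\tau_n$. Choose isometric embeddings $J_1,J_2$ of $\mathbb R^n$ with $J_2^\top TJ_1=\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_n)$, and put $\varphi(x)=J_2^\top\Phi(J_1x)$.

If $\|y\|\le\tau_n-\varepsilon$, the map
$$x\mapsto\Sigma^{-1}\big(y+\Sigma x-\varphi(x)\big)$$
sends the unit ball into itself. By Brouwer's theorem it has a fixed point, and at that point $\varphi(x)=y$. Thus the image of the unit ball under $\varphi$ contains a ball of radius $\tau_n-\varepsilon$. Comparing volumes gives
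$$(\tau_n-\varepsilon)^n\le\sup|\det D\varphi|\le\big(S(\Phi)\Gamma_n^K\big)^n.\qquad\square$$

**Remark 1:** The bound also applies to nonlinear targets. Suppose that $T$ has a derivative of rank at least $n$ at an interior point $F_0$ of its domain. Apply Theorem 1 to $DT(F_0)$ and the network $F\mapsto(\Phi(F_0+aF)-T(F_0))/a$, for a small fixed $a>0$. It follows that every sufficiently accurate uniform approximation of $T$ has cost at least $c\,\Gamma_n^{-K}$, where $c>0$ depends only on $T$.

We next pass from uniform error to mean-square error. For a random matrix $Y$, let $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|_F^2$. Its rate–distortion function is
$$\mathsf R_Y(\varepsilon)=\inf\big\{I(Y;\hat Y):\ \mathbb E\|Y-\hat Y\|_F^2\le\varepsilon^2\big\},$$
where $I$ is mutual information in nats.

**Theorem 2.** *Let the input $F^{(0)}$ and the target $Y$ have any joint law with finite second moments. Let $\Phi\in\mathcal N(K,m,s)$ satisfy $\mathbb E\|Y-\Phi(F^{(0)})\|_F^2\le\delta^2$. If $1\le k\le K$ and $\operatorname{Var}F^{(K-k)}\le R^2$, then for every $\rho>0$,*
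$$\mathsf R_Y\big(\delta+R(s\rho)^k\big)\le k\,m\sum_{j=1}^N\log^+\frac{|\mu_j|}{\rho}.\tag{2}$$

*Suppose further that every layer has variance at most $R^2$, that $s$ is noncritical, and that $n_*<m\operatorname{rank}H$. Put $\gamma=-\log(s\nu_{n_*+1})>0$. Then, for $Re^{-\gamma K}\le\varepsilon<R$,*
$$\mathsf R_Y(\delta+\varepsilon)\le(n_*+1)\Big(\log\frac R\varepsilon+\gamma\Big).\tag{3}$$

*Proof.* We construct random messages $M_{K-k+1},\dots,M_K$ from which the features can be estimated. Let $\mathcal F_i$ be generated by the messages up to index $i$, with $\mathcal F_{K-k}$ trivial. Put
$$\Delta_i=F^{(i)}-\mathbb E[F^{(i)}\mid\mathcal F_i].$$

Given the messages up to $i$, let $\xi_{ja}=h_j^\top\Delta_ie_a$ and $v_{ja}=\mathbb E\xi_{ja}^2$. The message $M_{i+1}$ has one entry for each pair $(j,a)$ with $|\mu_j|>\rho$ and $v_{ja}>0$. That entry is $\xi_{ja}$ plus an independent centered Gaussian of variance $v_{ja}/(\mu_j^2/\rho^2-1)$.

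The best linear estimate of $\xi_{ja}$ from this entry has mean-square error $v_{ja}\rho^2/\mu_j^2$. Estimate the other coordinates by zero. This gives an $\mathcal F_{i+1}$-measurable estimate of $HF^{(i)}$ with mean-square error at most $\rho^2\sum v_{ja}$. Since $F^{(i+1)}$ is an $s$-Lipschitz function of $HF^{(i)}$,
$$\mathbb E\|\Delta_{i+1}\|_F^2\le(s\rho)^2\,\mathbb E\|\Delta_i\|_F^2 .$$
Hence $\hat Y=\mathbb E[F^{(K)}\mid\mathcal F_K]$ is within $\delta+R(s\rho)^k$ of $Y$ in $L^2$.

Given $F^{(0)}$ and $\mathcal F_i$, the only randomness in $M_{i+1}$ is its noise. Gaussians maximize entropy at given variance, so
$$I(F^{(0)};M_{i+1}\mid\mathcal F_i)\le m\sum_j\log^+(|\mu_j|/\rho).$$
The noises are independent of $(F^{(0)},Y)$. The chain rule and the data processing inequality now give (2).

For (3), take $\rho=\nu_{n_*+1}$. Since $s\rho\le s\Gamma_{n_*+1}<1$, we have $\gamma>0$ and
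$$m\sum_j\log^+\frac{|\mu_j|}\rho=(n_*+1)\log\frac{\Gamma_{n_*+1}}\rho\le(n_*+1)\gamma .$$
Apply (2) with $k=\lceil\gamma^{-1}\log(R/\varepsilon)\rceil\le K$. $\square$

**Remark 2:** Let the labels $Y$ be uniform on $\{\pm1\}^N$. Fano's inequality gives $\mathsf R_Y(\sqrt N/4)\ge0.45N$. Suppose a network as in (3), with $R\ge\sqrt N$, predicts these labels with root-mean-square error $1/8$ per node. If $K\ge\gamma^{-1}\log(8R/\sqrt N)$, then
$$n_*+1\ \ge\ \frac{0.45\,N}{\log(8R/\sqrt N)+\gamma}.$$
Thus the capacity also limits node classification, and it does so at finite depth.

## 4. A matching construction

Throughout this section (P) holds and $p=m-5\ge1$. We regard $U=\mathbb R^{N\times p}$ as the first $p$ channels of $V=\mathbb R^{N\times m}$.

The construction stores the data in the $n$ most slowly decaying directions of $V$ and occasionally permutes them. Every coordinate then decays at the geometric mean of the $n$ rates. The difficulty is that the weights act only on channels and the filter acts in every layer. Four lemmas overcome this.

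**Lemma 1.** *Let $\mathcal M$ be a set of nodes on which no eigenvector of $H$ vanishes identically. Then the products of two matrices from $\{H^{-t}e_ve_v^\top H^t:t\in\mathbb Z,\ v\in\mathcal M\}$ span $\mathbb R^{N\times N}$.*

*Proof.* Let $v$ range over $\mathcal M$ and $t$ over any $N$ consecutive integers. By the Cayley–Hamilton theorem, the vectors $H^te_v$ span the smallest $H$-invariant subspace containing these $e_v$. Its orthogonal complement is invariant and contains no eigenvector, so it is zero.

Since $\mu_1^{-t}H^t\to h_1h_1^\top$, there is $t_0$ such that $H^t$ has positive entries for all $t\ge t_0$. Now use
$$\big(H^{-t}e_ue_u^\top H^t\big)\big(H^{-t'}e_ve_v^\top H^{t'}\big)=(H^{t-t'})_{uv}\,(H^{-t}e_u)(H^{t'}e_v)^\top$$
with $0\le t'<N$ and $t_0+N\le t<t_0+2N$. $\square$

**Lemma 2.** *Let $(H,\mathcal B)$ be weakly admissible. There is a depth $\ell$ such that every affine map $X\mapsto\Psi X+X_0$ on $U$ is computed exactly, on any given bounded set, by a GCN of depth $\ell$ and width $m$. Its cost is bounded in terms of $\|\Psi\|$, uniformly in $X_0$ and in the bounded set.*

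*Proof. Step 1: simulating a linear recursion.* Fix at most $N$ gates whose matrices $\chi_g$ span all the others. For $Y_t\in\mathbb R^{N\times(p+2)}$, consider
$$Y_0=(H^2X,0,0),\qquad Y_{t+1}=H\big(Y_tC_t+\chi_{g_t}Y_tu_tw_t^\top\big)+b\beta_t^\top\quad(0\le t<t_1).\tag{4}$$
Here each $g_t$ is one of the fixed gates. The square matrices $C_t$ and the vectors $u_t,w_t,\beta_t$ are arbitrary.

Define a matrix with $m$ columns by
$$Z_t=\big(Y_t+c\,b\mathbf 1^\top,\ \ Y_tu_t-cg_t,\ \ -cg_t,\ \ cb\big).$$
If $c$ is large, then on the given bounded set
$$\sigma(Z_t)=\big(Y_t+c\,b\mathbf 1^\top,\ \ \chi_{g_t}(Y_tu_t-cg_t),\ \ -c\chi_{g_t}g_t,\ \ cb\big).$$
So $Y_t$, $\chi_{g_t}Y_tu_t$ and $cb$ are fixed linear combinations of the columns of $\sigma(Z_t)$. Since $g_{t+1}\in\mathcal B+\mathbb RHb$, we can write $Z_{t+1}=H\sigma(Z_t)W+B$ with an allowed bias $B$. The matrix $W$ does not depend on $c$ or $\beta_t$.

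Let the first layer produce $(HX+c\,b\mathbf 1^\top,cb)$ and the second produce $\sigma(Z_0)$. Let the last layer output the first $p$ columns of $Y_{t_1}$. This network has depth $t_1+2$.

*Step 2: programming the recursion.* The matrices $\tilde Y_t=H^{-t}Y_t$ satisfy
$$\tilde Y_{t+1}=\tilde Y_tC_t+(H^{-t}\chi_{g_t}H^t)\tilde Y_tu_tw_t^\top+H^{-t-1}b\beta_t^\top .$$
Call their columns $y_1,\dots,y_{p+2}$. In one step we can do nothing, erase a column, or add a multiple of $H^{-t}\chi_gH^ty_i$ to another column $y_j$.

Let $\mathcal S$ be the span of all matrices $H^{-t}\chi_gH^t$. Conjugation by $H$ is an invertible linear map on a space of dimension $N^2$. Hence, for each gate, any $N^2$ consecutive values of $t$ give the same span. Starting at any time, we can therefore perform $y_j\leftarrow y_j+Ay_i$ in $N^3$ steps, for any $A\in\mathcal S$ and $i\ne j$.

By Lemma 1, $\mathbb R^{N\times N}$ has a basis of products $AA'$ with $A,A'\in\mathcal S$. Let $i,j\le p+1$ be distinct, and suppose $y_{p+2}=0$. The operations
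$$y_{p+2}\leftarrow y_{p+2}+A'y_i,\qquad y_j\leftarrow y_j+\alpha Ay_{p+2},\qquad y_{p+2}\leftarrow0$$
add $\alpha AA'y_i$ to $y_j$. We can thus add an arbitrary matrix times $y_i$ to $y_j$ in a fixed number of steps.

Write $\tilde X=(y_1,\dots,y_p)$. For $P,P'\in U$ and $\beta\in\mathbb R$, we can next perform
$$\tilde X\leftarrow\tilde X+\big(\langle P,\tilde X\rangle+\beta\big)P'.\tag{5}$$
To do so, use the last term of the recursion to put $\beta z$ into the empty column $y_{p+1}$, where $z=H^{-t-1}b\ne0$. Add $\sum_{i\le p}zP_i^\top y_i$ to this column, where $P_i$ is the $i$-th column of $P$. Then add $P'_jz^\top y_{p+1}/\|z\|^2$ to each $y_j$ with $j\le p$, and erase $y_{p+1}$.

By the singular value decomposition, any linear map on $U$ is a product of $3Np$ reflections, coordinate scalings and identities. Each has the form (5), with $P,P'$ bounded in terms of the norm of the map. One more operation (5), with $P=0$ and $\|P'\|_F\le1$, adds any constant.

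Every affine map of $\tilde X$ can therefore be performed in the same number $t_1$ of steps. Choose the map
$$\tilde X\mapsto H^{-t_1}\big(\Psi(H^{-2}\tilde X)+X_0\big).$$
Then the network outputs $\Psi X+X_0$. Only finitely many times $t$ occur, so all coefficients in (4) other than the $\beta_t$ are bounded in terms of $\|\Psi\|$. $\square$

It is convenient to work modulo constants. Say that a linear map is *realized at depth $k$ and cost $C$* if, on every bounded set, it differs by a constant from some GCN of depth $k$, width $m$ and cost at most $C$. In this definition the ReLU is also applied in the last layer. Realizations compose: depths add and costs multiply.

Three kinds of maps are realized.

- Every linear map on $U$ is realized at depth $\ell$, by Lemma 2 with a large positive $X_0$.
- The map $G_W:X\mapsto HXW$ on $V$ is realized at depth $1$ and cost $\|W\|_2$, using a large multiple of $b$ as bias. We write $G=G_I$.
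- If $v$ is exposed and $Q_v$ erases the entry $(v,1)$, then $Q_vG^2$ is realized at depth $2$ and cost $1$.

For the third kind, let $g=b'+aHb$ expose $v$, with $b'\in\mathcal B$ and $a\ge0$. Use identity weights. Choose a first bias that makes the first layer positive, and add $c\,ab$ to its first channel. In the second layer use the bias $cb'$ in the first channel and a large multiple of $b$ in the others. The first column of the second pre-activation is $cg$ plus a term bounded independently of $c$. For large $c$, only the entry $(v,1)$ is clipped.

Lemma 2 sets five channels aside. The next lemma allows us to store data in these channels too, which is what makes the final result exact.

**Lemma 3.** *Let $(H,\mathcal B)$ be admissible. Let $\Theta$ range over the finite products of the maps $G_W$ and $Q_vG^2$, with $v$ exposed. Then the maps $\wedge^n\Theta$ have no common invariant subspace other than $0$ and $\wedge^nV$.*

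*Proof.* Their span $\mathfrak A$, with the empty product included, is a matrix algebra with identity. It contains the inverse of each of its invertible elements. Hence it contains $\wedge^nQ_v$, and also $\wedge^nG_W^{-1}$ for invertible $W$.

Put $A^{[n]}=\frac{d}{dt}\wedge^n(I+tA)\big|_{t=0}$ and
$$\mathfrak g=\{A\in\operatorname{End}V:\ A^{[n]}\in\mathfrak A\}.$$
This is a Lie algebra, invariant under conjugation by the invertible maps $G_W$ and their inverses.

Identify $V$ with $\mathbb R^N\otimes\mathbb R^m$, and let $E_{ij}$ be the matrix units on $\mathbb R^m$. If $A$ has rank one, then $\wedge^n(I-A)=I-A^{[n]}$. Therefore
$$I-Q_v=e_ve_v^\top\otimes E_{11}\in\mathfrak g .$$
The conjugates of $E_{11}$ span $\mathbb R^{m\times m}$. So $\mathfrak g$ contains $H^{-t}e_ve_v^\top H^t\otimes E_{ij}$ for all $t,i,j$ and all exposed $v$.

For distinct $i,j,k$ we have
$$[A\otimes E_{ij},\,A'\otimes E_{jk}]=AA'\otimes E_{ik}.$$
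Since $m\ge3$, Lemma 1 shows that $\mathfrak g$ contains $\mathbb R^{N\times N}\otimes E_{ik}$ whenever $i\ne k$. These blocks generate $\mathfrak{sl}(V)$, which acts irreducibly on $\wedge^nV$. $\square$

**Lemma 4.** *Let $(H,\mathcal B)$ be admissible, and let $J:\mathbb R^n\to U$ be a coordinate embedding. There is $C$ such that $JJ^\top$ is realized at every sufficiently large depth $k$ with cost $C\,\Gamma_n(m)^{-k}$. For a weakly admissible pair, the same holds with $\Gamma_n(m-5)$.*

*Proof.* The map $\wedge^nG^2$ is symmetric and positive definite, and its largest eigenvalue is $\Gamma_n^{2n}$. Let $\Pi$ project onto the corresponding eigenspace, and put $\xi=Je_1\wedge\dots\wedge Je_n$.

By Lemma 3, some product $\Theta_1$ satisfies $\Pi(\wedge^n\Theta_1)\xi\ne0$. By the same lemma, some product $\Theta_2$ satisfies
$$a:=\big\langle\xi,(\wedge^n\Theta_2)\,\Pi\,(\wedge^n\Theta_1)\xi\big\rangle\ne0 .$$
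The $n\times n$ matrix $A_t=J^\top\Theta_2G^{2t}\Theta_1J$ then satisfies
$$\det A_t=(a+o(1))\,\Gamma_n^{2nt}\qquad(t\to\infty).\tag{6}$$

Choose orthogonal $O_1,O_2$ such that $O_1A_tO_2$ is diagonal and nonnegative. Let $O_3$ be the cyclic shift of coordinates. In $n$ rounds, each coordinate meets each singular value exactly once, so
$$(O_3O_1A_tO_2)^n=|\det A_t|\,I_n .$$

Each round is the composition
$$(JO_3O_1J^\top)\,\Theta_2\,G^{2t}\,\Theta_1\,(JO_2J^\top).$$
The factor $G^{2t}$ has cost $1$. By Lemma 2, the other factors have fixed depth and bounded cost, independently of $t$. Hence $|\det A_t|\,JJ^\top$ is realized at depth $2nt+\ell_1$ and bounded cost, for a fixed $\ell_1$. Dividing by $|\det A_t|$ and using (6) gives the claim at these depths.

For the remaining depths, append $G^{-j}G^j$ on $U$ with $0\le j<2n$. This identity map is realized at depth $\ell+j$ and bounded cost.

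In the weakly admissible case, work inside $U$. Let $\Theta_1$ be an orthogonal map of $U$ taking the range of $J$ to the span of $n$ leading eigenvectors of $G^2|_U$. Let $\Theta_2=\Theta_1^\top$. Both are realized by Lemma 2, and $\det A_t=\Gamma_n(m-5)^{2nt}$. The rest is unchanged. $\square$

We can now state the direct theorem.

**Theorem 3.** *Let $(H,\mathcal B)$ be admissible, let $1\le n\le Np$, and let $\mathcal X\subset U$ be bounded. Let $T=T_2\circ T_1$, where $T_1:U\to\mathbb R^n$ and $T_2:\mathbb R^n\to U$ are affine maps or fully connected ReLU networks of width at most $Np$.*

*(i) There is $C$ such that, for every sufficiently large $K$, a GCN of depth $K$, width $m$ and cost at most $C\,\Gamma_n^{-K}$ equals $T$ on $\mathcal X$.*

*(ii) If $s\Gamma_n>1$, then for every sufficiently large $K$ a network in $\mathcal N(K,m,s)$ equals $T$ on $\mathcal X$. Its biases, and its features on $\mathcal X$, are bounded independently of $K$.*

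*For a weakly admissible pair, both statements hold with $\Gamma_n(m-5)$ in place of $\Gamma_n$.*

*Proof.* (i) Each hidden layer of $T_1$ or $T_2$ is computed by Lemma 2 followed by a ReLU. Realize the last affine map of $JT_1$ modulo a constant, and insert the network of Lemma 4 after it. Subtract the accumulated constant in the first affine map of $T_2J^\top$. By Lemma 2, the size of this constant does not affect the cost.

(ii) After a translation we may assume $T_1\ge0$ on $\mathcal X$. Apply (i) to $JT_1$ on $\mathcal X$, and to $JJ^\top$ and $T_2J^\top$ on $JT_1(\mathcal X)$. There is $k$ such that all three maps are computed in $\mathcal N(j,m,s)$ for every $j\ge k$.

Fix networks of depth $k$ for the first two maps, and of depths $k,\dots,2k-1$ for the third. Concatenate them, repeating the second as often as needed. The values at the joints are nonnegative, so the ReLU does not change them. Only finitely many different blocks occur, and each receives a fixed bounded set of inputs. $\square$

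## 5. The approximation capability of deep GCNs

Combining Sections 3 and 4 gives the main result.

**Theorem 4.** *Let $(H,\mathcal B)$ be admissible, let $m\ge m_0+5$, and let $T$ be a linear map on $\mathbb R^{N\times m_0}$.*

*(i) Let $\tau_{n+1}\le\varepsilon<\tau_n$. Let $S_K$ be the infimum of the costs of GCNs of depth $K$ and width $m$ that approximate $T$ within $\varepsilon$ on the unit ball. For all large $K$,*
$$(\tau_n-\varepsilon)\,\Gamma_n^{-K}\le S_K\le C\,\Gamma_n^{-K}.$$

*(ii) For every noncritical $s$,*
$$\lim_{K\to\infty}\mathcal E_K(T)=\tau_{n_*+1}.$$

*If the pair is only weakly admissible and $s$ is noncritical, every limit point of $\mathcal E_K(T)$ lies between $\tau_{n_*(m,s)+1}$ and $\tau_{n_*(m-5,s)+1}$.*

*Proof.* The truncation of $T$ to its $n$ leading singular values factors through $\mathbb R^n$ and has error $\tau_{n+1}$. Thus (i) follows from Theorems 1 and 3(i).

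For the upper bound in (ii), apply Theorem 3(ii) with $n=\min(n_*,Nm_0)$. If $n_*=0$, use the zero network. The lower bound is trivial if $n_*\ge Nm_0$. Otherwise Theorem 1 gives
$$\mathcal E_K(T)\ge\tau_{n_*+1}-(s\Gamma_{n_*+1})^K,$$
and $s\Gamma_{n_*+1}<1$. The weakly admissible case is proved in the same way. $\square$

**Remark 3:** The coefficient in (3) is optimal to within one for admissible pairs with $1\le n_*\le N(m-5)$. Take $n=n_*$ and $Y=F^{(0)}=JX$, with $X$ uniform on $[0,1]^n$. Theorem 3(ii) gives $\delta=0$, with $R$ independent of $K$. The Shannon lower bound gives $\mathsf R_Y(\varepsilon)\ge n_*\log(1/\varepsilon)-O(1)$.

We now return to the modulus of smoothness. The capacity determines the finest scale that a deep network can resolve.

**Corollary 1.** *Let $(H,\mathcal B)$ be admissible, let $m\ge6$, and let $s$ be noncritical with $1\le n_*<N$. Put $t_*=\lambda_{n_*+1}^{-1/2}$. For every large $K$ there is $\Phi\in\mathcal N(K,m,s)$ such that*
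$$\|f-\Phi(f)\|_2\le2^r\,\omega_r(f,t_*)\qquad\text{whenever }\|f\|_2\le1 .$$
*Conversely, for every $K$ and every $\Phi\in\mathcal N(K,m,s)$, there is $f$ with $\|f\|_2\le1$ such that, for all $t>0$,*
$$\|f-\Phi(f)\|_2\ \ge\ 1-(s\Gamma_{n_*+1})^K\ \ge\ \big(1-(s\Gamma_{n_*+1})^K\big)\Big(\frac{t_*}{t}\Big)^r\omega_r(f,t).$$

*Proof.* For the first claim, compute $\mathbf P_{n_*}$ by Theorem 3(ii) and use (1). For the second, apply the proof of Theorem 1 to $T=\mathbf P_{n_*+1}$ with $n=n_*+1$. That proof only uses inputs in the range of $T$. For such inputs, (1) gives $\omega_r(f,t)\le(t/t_*)^r$. $\square$

**Corollary 2.** *Let $(H,\mathcal B)$ be admissible and $m\ge2m_0+5$. If $s>1/\Gamma_{Nm_0}$, every continuous map from the unit ball of $\mathbb R^{N\times m_0}$ to $\mathbb R^{N\times m_0}$ is a uniform limit of networks $\Phi_K\in\mathcal N(K,m,s)$ as $K\to\infty$. If $s<1/\Gamma_{Nm_0}$, then $\mathcal E_K(I)\to1$, which is the error of the zero network.*

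*Proof.* Hanin and Sellke [20] proved that fully connected ReLU networks of width $d_{\rm in}+d_{\rm out}$ are dense among continuous maps from a cube in $\mathbb R^{d_{\rm in}}$ to $\mathbb R^{d_{\rm out}}$. Extend the target to a cube and approximate it by such a network $T_2$. Its width is $2Nm_0\le Np$. Apply Theorem 3(ii) with $n=Nm_0$ and with $T_1$ reading the input coordinates. The second claim follows from Theorem 1. $\square$

In the bias-free model of [1], two fixed input channels can take the place of the biases. Take $\mathcal B=\operatorname{span}(h_1,h_2)$ and $b=h_1$. Under (P), this pair is admissible if, for example, $h_2(v)/h_1(v)$ has a unique minimum at a node where no eigenvector vanishes. Fix $a>0$ so small that $Z=(h_1+ah_2,\ h_1-ah_2)$ has positive entries.

**Corollary 3.** *Suppose this pair is admissible, and let $T$ and $\mathcal X$ be as in Theorem 3. If $s|\mu_2|>1$ and $s\Gamma_n(m)>1$, then for every large $K$ a bias-free network in $\mathcal N(K,m+2,s)$ maps $(F,Z)$ to $T(F)$ for all $F\in\mathcal X$.*

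*Proof.* Choose $s'<s$ satisfying both inequalities, and take the networks of Theorem 3(ii) for $s'$. Their biases have the form $B_k=HZC_k$, with $\|C_k\|_2\le C$ independently of $K$. There is a symmetric $2\times2$ matrix $W_*$ with eigenvalues $1/\mu_1$ and $1/\mu_2$ such that $HZW_*=Z$.

Fix $0<\eta<1$ with $s'+\eta C<s$, and put $\theta=\eta^{-1/K}$. Use the weights
$$\theta\begin{pmatrix}W_k&0\\ \eta C_k&W_*\end{pmatrix},$$
with $W_1$ replaced by $\eta W_1$. Layer $k$ then holds $\theta^k(\eta F^{(k)},Z)$. Dropping the last two channels in the final layer gives the output $F^{(K)}$. The weight norms are at most $\theta(s'+\eta C)$, which is below $s$ for large $K$. $\square$

**Remark 4:** If $s|\mu_2|<1$, bias-free outputs collapse to multiples of $h_1$ by [4]. If $s\Gamma_n(m+2)<1$, Theorem 1 excludes linear targets of rank $n$. Corollary 3 is therefore sharp up to two channels.

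## 6. Examples

### 6.1 Graphs with generic edge weights

**Proposition 1.** *On every connected graph with $N\ge4$, the pair $(H_{gcn},\mathbb R\mathbf 1)$ is admissible for Lebesgue-almost all positive edge weights.*

*Proof.* Write $H=H_{gcn}$. The conditions on $\mu_1$ and $h_1$ follow from the Perron–Frobenius theorem. It suffices to show that the functions
$$\det H,\qquad\det[e_v,He_v,\dots,H^{N-1}e_v],\qquad(H\mathbf 1)_u-(H\mathbf 1)_v\quad(u\ne v)$$
are nonzero for almost all weights $w$. Indeed, a gate $H\mathbf 1-\theta\mathbf 1$ then exposes the minimizer of $H\mathbf 1$, and no eigenvector vanishes there.

These functions are real-analytic on the convex set $\{w_e>-1/N\}$. We only need to check that none vanishes identically. For the first, $H(0)=I$.

For the second, note that $(I-H(\epsilon w))/\epsilon\to\mathbf L(w)$ as $\epsilon\to0$. It suffices to find $w\ge0$ such that $\mathbf L(w)$ has simple spectrum and no eigenvector vanishing at $v$. Grow a spanning tree from $v$, attaching each new leaf with a sufficiently small weight. The old nonzero eigenvalues stay simple, and their eigenvectors stay nonzero at $v$. The eigenvalue zero is simple, with constant eigenvector. As the new weight tends to zero, the remaining eigenvector tends to a vector that is constant on the old tree and orthogonal to the constants on the new tree. This vector is nonzero at $v$, which completes the induction.

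For the third, use $H=I-(I+\mathbf D)^{-1/2}\mathbf L(I+\mathbf D)^{-1/2}$. If $d(w)$ is the degree vector, then
$$H(\epsilon w)\mathbf 1=\mathbf 1+\tfrac12\epsilon^2\,\mathbf L(w)d(w)+O(\epsilon^3).$$
Put weight one on a path with two edges and zero elsewhere. Then $\mathbf Ld$ equals $2$ at the center, $-1$ at the ends and $0$ elsewhere. If $u$ or $v$ has two neighbors, make it the center. Otherwise both are leaves, and since $N\ge4$ some such path starts at $u$ and avoids $v$. $\square$

### 6.2 Dense random graphs

The next result covers the stochastic block model used in the experiments of [1].

**Proposition 2.** *Let the edges of an unweighted graph be independent, with probabilities in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. Then $(H_{gcn},\mathbb R\mathbf 1)$ is weakly admissible with probability tending to one.*

*Proof.* We use the theorem of Costello, Tao and Vu [21, Theorem 6.5 of the arXiv version]. It states that a symmetric matrix with independent upper entries is invertible with probability tending to one, provided that no off-diagonal entry has an atom of mass above a fixed constant less than one. The diagonal is unrestricted. Hence $\mathbf A+I$ is invertible with high probability. The graph is also connected with high probability, so (P) holds.

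It remains to show that the entries of $H\mathbf 1$ are distinct. The gates $H\mathbf 1-\theta\mathbf 1$ then mark every node.

Put $\tilde d_w=d_w+1$, and group the nodes into classes by the squarefree part of $\tilde d_w$. Except with superpolynomially small probability, each degree is within $\sqrt N\log N$ of its mean. Integers $j<j'$ with the same squarefree part differ by at least $2\sqrt j$. So each such window contains $O(\log N)$ integers with a given squarefree part.

Given the edges at one node, the degree of another takes any value with probability $O(N^{-1/2})$. Two nodes therefore share a class with probability $O(N^{-1/2}\log N)$. By Markov's inequality, every class has at most $N^{0.8}$ nodes with high probability.

For $u\ne v$, let $\mathcal U$ be the set of other nodes adjacent to exactly one of them. With high probability, $|\mathcal U|\ge cN$ for all pairs. Each $\mathcal U$ then meets at least $cN^{0.2}$ classes.

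Fix $u,v$. Condition on the edges not joining $\{u,v\}$ to its complement, and on the number of neighbors that each other node has in $\{u,v\}$. This determines $\mathcal U$, all other degrees, and $d_u+d_v$. The indicators $x_w$ of $w\sim u$, for $w\in\mathcal U$, remain independent with probabilities in $[\kappa^2,1-\kappa^2]$.

For each possible value of $d_u$, the equation $(H\mathbf 1)_u=(H\mathbf 1)_v$ prescribes the value of
$$\sum_{w\in\mathcal U}x_w\,\tilde d_w^{-1/2}.$$
Choose one node of $\mathcal U$ from each class that it meets, and condition on the other indicators. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$. Hence at most one assignment of the chosen indicators gives each prescribed value.

Whenever $\mathcal U$ meets at least $cN^{0.2}$ classes, the conditional probability of equality is thus at most $N(1-\kappa^2)^{cN^{0.2}}$. A union bound over pairs finishes the proof. $\square$

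### 6.3 Tori of arbitrary size

The depth required in Theorem 3 depends on the graph. On tori, the same threshold holds uniformly in the size of the graph. We take the target $T=H^2$, so the question is whether a deep GCN can imitate a two-layer linear one.

On the torus $(\mathbb Z/2^j\mathbb Z)^d$ we have $H=H_{gcn}=(\mathbf A+I)/(2d+1)$. Its symbol is
$$\mu(\theta)=\frac{1+2\sum_{i=1}^d\cos\theta_i}{2d+1}.$$
Let $\mu^*$ be the decreasing rearrangement of $|\mu|$ on $[0,1]$, with respect to normalized measure. It is continuous, and positive on $[0,1)$. Define $s_c$ by
$$\log s_c=-m\int_0^{1/m}\log\mu^*(x)\,dx .$$

**Theorem 5.** *Let $m\ge4^d+5$ and allow node-wise biases. For $s\ne s_c$, there are $K_0$, $j_0$ and $c>0$, depending only on $d,m,s$, such that for all $K\ge K_0$ and $j\ge j_0$,*
$$\mathcal E_K(H^2)=0\quad\text{if }s>s_c,\qquad\qquad\mathcal E_K(H^2)\ge c\quad\text{if }s<s_c .$$

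*Proof.* Let $s<s_c$, and take $n=\lceil aN\rceil$ with $0<a<1$. As $j\to\infty$,
$$\tau_n\to\mu^*(a)^2>0,\qquad\log\Gamma_n\to\frac ma\int_0^{a/m}\log\mu^* .$$
For $a$ close to one, $s\Gamma_n$ has a limit below one. Theorem 1 gives the claim.

Now let $s>s_c$. We cut the torus into cubes of fixed size. Let $l\ge4$ be a power of two, and let $H_\Omega$ be the principal submatrix of $H$ on $\Omega=\{1,\dots,l-1\}^d$. Its eigenvalues are $\mu(\pi k/l)$ for $k\in\Omega$.

None of these is zero. Otherwise an integer polynomial with coefficient sum $2d+1$ would vanish at a primitive $2l$-th root of unity. It would then be divisible by $x^l+1$, which forces an even coefficient sum. By the Perron–Frobenius theorem, $H_\Omega$ is therefore admissible with node-wise biases.

As $l\to\infty$, its eigenvalues have the same limiting distribution as those of the torus. Fix $l$ so large that the geometric mean $\Gamma$ formed from $H_\Omega$ with $n=l^d$ satisfies $s\Gamma>1$.

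Let $2^j\ge l$. Removing the nodes that have a coordinate divisible by $l$ leaves mutually nonadjacent copies of $\Omega$. Large negative biases keep the removed nodes at zero. Thus one GCN on the torus can run the same $H_\Omega$-network on every copy.

It remains to move the data into the copies and back. With node-wise biases, any $0$–$1$ mask applied to $HXW$ is realized in one layer, and the masked entries are exactly zero.

In the first layer, place in channel $q\in\{0,1,2,3\}^d$ the values of $Hf$ on the coset $q+4\mathbb Z^d$. Applying $(2d+1)H$ and masking to a neighboring coset translates such a channel by one step. Masking to the same coset leaves it in place. In $2d$ layers, move all $4^d$ channels to the coset $(2,\dots,2)+4\mathbb Z^d$.

Each copy of $\Omega$ now holds $l^d$ numbers in fixed coordinates. Carry them through $K-4d-2$ layers by Lemma 4, and undo the translations in $2d$ layers. The last layer sums the channels, applies $H$ and removes the constant. Its output is $H^2f$.

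The total cost is at most $C\,\Gamma^{-K}$, with $C$ independent of $j$. This is at most $s^K$ for all large $K$. $\square$

**Remark 5:** Let $V_d$ be the volume of the unit ball in $\mathbb R^d$. Expanding $\mu$ at the origin gives
$$\log s_c\sim\frac{4\pi^2d}{(2d+1)(d+2)}\,(V_d\,m)^{-2/d}\qquad(m\to\infty).$$
This is the asymptotic rate at which width can replace weight norm.

## 7. Conclusion and Discussion

The condition $s|\mu_2|<1$ guarantees that node features collapse in a bias-free GCN, but violating it does not make a deep network expressive. Retaining $n$ dimensions of the input requires $s\Gamma_n\ge1$, and strict inequality suffices under the hypotheses of Theorem 3. The threshold therefore depends on the width and on many eigenvalues of the filter. Biases can make the output rough, but they cannot raise this threshold's capacity. The ReLU helps to attain it, because its masks move information between graph frequencies.

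Three questions remain open.

1. **Other filters.** The construction needs an invertible filter. With standard biases on dense unweighted random graphs, our two bounds differ by five channels.
2. **Nonlinear targets.** The bounds match when the rank of the derivative equals the dimension through which the target factors. We do not determine the threshold in the other cases.
3. **Training.** The lower bounds apply to every trained network of the form in Section 2.2. The constructions need large depths and biases, and we do not claim that gradient descent finds them.

## References

[1] G. Yang, J. Li, M. Li, H. Feng, D.-X. Zhou, Bridging smoothness and approximation: theoretical insights into over-smoothing in graph neural networks, arXiv:2407.01281.

[2] T. Kipf, M. Welling, Semi-supervised classification with graph convolutional networks, ICLR 2017.

[3] Q. Li, Z. Han, X.-M. Wu, Deeper insights into graph convolutional networks for semi-supervised learning, AAAI 2018.

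[4] K. Oono, T. Suzuki, Graph neural networks exponentially lose expressive power for node classification, ICLR 2020.

[5] C. Cai, Y. Wang, A note on over-smoothing for graph neural networks, arXiv:2006.13318.

[6] W. Cong, M. Ramezani, M. Mahdavi, On provable benefits of depth in training graph convolutional networks, NeurIPS 2021.

[7] T. K. Rusch, M. Bronstein, S. Mishra, A survey on oversmoothing in graph neural networks, arXiv:2303.10993.

[8] Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy, P. Rigollet, Residual connections provably mitigate oversmoothing in graph neural networks, arXiv:2501.00762.

[9] K. Zhang, P. Deidda, D. Higham, F. Tudisco, Are we measuring oversmoothing in graph neural networks correctly?, arXiv:2502.04591.

[10] B. Epping, A. René, M. Helias, M. Schaub, Graph neural networks do not always oversmooth, NeurIPS 2024.

[11] J. Zhu et al., Stability-shaped deep graph learning, arXiv:2610.06344.

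[12] A. Loukas, What graph neural networks cannot learn: depth vs width, ICLR 2020.

[13] A. Jacot, Implicit bias of large depth networks: a notion of rank for nonlinear functions, arXiv:2209.15055.

[14] Y. Wen, A. Jacot, Which frequencies do CNNs need? Emergent bottleneck structure in feature learning, ICML 2024.

[15] G. Ongie, R. Parhi, Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks, arXiv:2606.14954.

[16] J. Kaplan, J. Yorke, Chaotic behavior of multidimensional difference equations, Lecture Notes in Mathematics 730, 1979.

[17] A. Douady, J. Oesterlé, Dimension de Hausdorff des attracteurs, C. R. Acad. Sci. Paris 290 (1980).

[18] S. Tatikonda, A. Sahai, S. Mitter, Stochastic linear control over a communication channel, IEEE Trans. Automat. Control 49 (2004).

[19] M. Ben-Or, R. Cleve, Computing algebraic formulas using a constant number of registers, SIAM J. Comput. 21 (1992).

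[20] B. Hanin, M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.

[21] K. Costello, T. Tao, V. Vu, Random symmetric matrices are almost surely nonsingular, Duke Math. J. 135 (2006); arXiv:math/0505156.
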